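# Optimal Correlated Equilibria in Markov Games with Private Types: Dynamic Programming, PSPACE-Completeness, and Incompressible Subgames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether optimal correlated equilibria can be computed by dynamic programming, without writing out the game tree, when the players hold only a constant amount of private information. Our setting is a finite-horizon Markov game with observed actions and $k$ private types in total. For fixed $k$, Zhang, Farina, Celli, and Sandholm compute optimal *normal-form coarse correlated equilibria* (NFCCE), *extensive-form coarse correlated equilibria* (EFCCE), and *extensive-form correlated equilibria* (EFCE) in time polynomial in the tree. The tree can be exponentially larger than the state graph, and we show that on the graph the concepts behave very differently.

First, optimal NFCCE has a fully polynomial approximation scheme for every fixed $k$. In turn-based games, so does optimal Nash equilibrium. Second, optimal EFCE is PSPACE-complete to approximate within an absolute constant, with two players and a constant number of independent types. At inverse-polynomial accuracy, a single private bit makes both EFCE and EFCCE PSPACE-complete in turn-based games. Third, we prove unconditionally that EFCE has no compact value functions. At constant accuracy, a subgame can be summarized in a constant number of bits for NFCCE, whereas for EFCE a subgame with $N$ nodes can require $N/\mathrm{polylog}\,N$ bits.

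## 1 Introduction

Large sequential games are usually solved by replacing the future of the game with a value function. In two-player zero-sum games this works even under imperfect information: the value of a subgame depends on the past only through a vector of beliefs [13]. Strong poker agents rely on this fact [16]. It is natural to ask whether general-sum games admit the same approach.

In general-sum games, the standard computational targets are correlated equilibria, in which a mediator samples a strategy profile and recommends its moves. The variants differ in when a player may stop listening. In an NFCCE [17], the player must decide before play begins. In an EFCCE [8], the player may leave at any decision, before seeing the recommendation there. In an EFCE [19], the player may leave after seeing it. We study equilibria that are *optimal* for a given objective, such as social welfare.

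On game trees, all three optimization problems are NP-complete [6, 19]. They are polynomial for two players without chance [19] or with public chance [9]. Zhang, Farina, Celli, and Sandholm [21] showed that they are also polynomial whenever the *information complexity* $k$, a measure of private information, is constant. For branching factor $b$ and depth $d$, their linear programs have size $O^*((b+1)^k)$ for NFCCE, $O^*((b+d-1)^k)$ for EFCCE, and $O^*((bd)^k)$ for EFCE. Here $O^*$ hides a polynomial in the size of the tree. They also gave evidence that the dependence on $d$ is necessary, by proving W[1]-hardness of linear optimization over the underlying polytopes. As they note, that result does not apply to the equilibrium problems themselves.

Algorithms that work on a state graph are known mainly for games without private information. These include payoff-set recursions for correlated equilibria [15], an algorithm for optimal EFCE in two-player turn-based games [22], and an approximation scheme for finding one normal-form correlated equilibrium [2]. With polynomially many hidden states, even one-player planning is PSPACE-hard [18]. For imperfect-information trees, Ling and Fang [14] improve a given correlation plan by re-solving subgames, without a guarantee of global optimality.

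This leaves the case suggested by [21]: a state graph together with a *constant* amount of private information. We show that here the answer depends on the solution concept.

**Contributions and paper structure.** Our results fall into three groups, and Table 1 compares the computational ones with [21].

- *Algorithmic contributions.* Section 3 gives one recursion for Nash equilibrium and all three correlated concepts. Section 4 turns it into algorithms for fixed $k$ (Theorem 4.1).
  - i. In time polynomial in the graph and $1/\varepsilon$, we compute an $\varepsilon$-NFCCE whose value is at least the optimum minus $\varepsilon$. We call this guarantee an FPTAS.
  - ii. Optimal Nash equilibrium has an FPTAS if the game is turn-based or $b$ is fixed.
  - iii. Optimal EFCCE and EFCE can be approximated in polynomial space.

- *Complexity-theoretic contributions.* Section 5 shows that polynomial space is the right answer for the extensive-form concepts.
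  - i. Optimal EFCE is PSPACE-hard to approximate within an absolute constant, for two players with $3$ and $50$ independent types (Theorem 5.1).
  - ii. At inverse-polynomial accuracy, EFCE and EFCCE are PSPACE-hard in turn-based games whose only hidden or random event is one coin flip (Theorem 5.2).

  On this last class of games, the two ends of the chain $\text{Nash}\subseteq\text{EFCE}\subseteq\text{EFCCE}\subseteq\text{NFCCE}$ have an FPTAS, while the two middle concepts are PSPACE-complete.

- *Conceptual contributions.* Section 6 separates the concepts without complexity assumptions, and on explicit trees as well as graphs. For NFCCE, a subgame has a summary whose size is independent of the subgame. For EFCE, a summary may have to be nearly as large as the subgame's tree (Theorem 6.2).

The lower bounds have a common cause. A recommendation that a player receives and then disobeys remains private, but $k$ does not count it. Incentive constraints can force the mediator to create a large amount of such information and to act on it later.

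| Input, with $k$ fixed | Nash | EFCE | EFCCE | NFCCE |
|---|---|---|---|---|
| Tree [21] | — | polynomial | polynomial | polynomial |
| Graph, turn-based [**this paper**] | FPTAS | PSPACE-complete | PSPACE-complete | FPTAS |
| Graph, simultaneous moves [**this paper**] | FPTAS for fixed $b$ | PSPACE-complete at constant accuracy | PSPACE-complete | FPTAS |

*Table 1. Complexity of optimal equilibria. The first row concerns exact computation. Hardness holds at inverse-polynomial accuracy unless stated otherwise.*

## 2 Preliminaries

### 2.1 Markov Games with Private Types

**Definition 2.1.** A *game* $G$ with players $[n]$ has the following components.

1. Disjoint finite sets of *types* $\Theta_1,\dots,\Theta_n$, and a prior $\rho$ on their product.
2. A finite set of *states*, one of them initial. A nonterminal state $s$ has action sets $A_i(s)$ and, for each joint action $a$, a distribution $P(\cdot\mid s,a)$ of the next state. The transition graph is acyclic.
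3. Utilities $u_i(s,\theta)\in[0,1]$ and an objective $g(s,\theta)\in[0,1]$, for each terminal state $s$ and type profile $\theta$.

Types are drawn once, and each player sees only their own. At each state the players move simultaneously. The joint action and the next state then become public. A *history* is the sequence of states and joint actions so far, with steps numbered from $0$. The game is *turn-based* if at each state at most one player has a choice.

Let $k=\sum_i|\Theta_i|$, let $b$ be the largest size of an action set, and let $d$ be the largest length of a history. All tables are explicit and rational, and $|G|$ is their total bit length. Unfolding $G$ gives a timeable extensive-form game with one information set for each nonterminal history and type. Its information complexity in the sense of [21] is at most $k$, and its size can be exponential in $|G|$.

### 2.2 Equilibria and Deviations

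A *prescription* $\alpha$ at a state assigns an available action to each of the $k$ types. A *pure profile* assigns a prescription $\alpha_h$ to each nonterminal history $h$. A *correlated profile* is a distribution over pure profiles. The mediator samples a pure profile, and at history $h$ a player of type $t$ is recommended $\alpha_h(t)$.

In a *deviation*, a player obeys until choosing to *leave*. After leaving, the player receives no recommendations and may act on everything observed so far.

**Definition 2.2.** A correlated profile is an *$\varepsilon$-equilibrium* if no allowed deviation raises a player's expected utility by more than $\varepsilon$. The allowed deviations are as follows.

- For NFCCE, the player leaves before the game starts.
- For EFCCE, the player may leave at any information set, before seeing the recommendation there.
- For EFCE, the player may leave at any information set, after seeing the recommendation there.

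An *$\varepsilon$-Nash equilibrium* is an $\varepsilon$-NFCCE in which all the actions $\alpha_h(t)$ are independent.

The bound $\varepsilon$ applies to the total gain of a deviation. This gain is a sum over the points at which the player leaves, so for $\varepsilon=0$ the definition agrees with the trigger-based definitions of [21].

The *value* of a profile is its expected objective. For a concept $c$, let $\mathrm{OPT}^c_\varepsilon(G)$ be the largest value of an $\varepsilon$-equilibrium, and let $\mathrm{OPT}^c=\mathrm{OPT}^c_0$.

**Definition 2.3.** Given $G$, $v$, and $\varepsilon>0$, the *gap problem* for $c$ is to distinguish $\mathrm{OPT}^c(G)\ge v$ from $\mathrm{OPT}^c_\varepsilon(G)<v-\varepsilon$.

Hardness of the gap problem implies hardness of approximating the value of the best *exact* equilibrium within $\varepsilon/2$.

## 3 Unifying the Solution Concepts via Records and Value Vectors

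We describe a profile by a vector that is passed forward along histories and a vector that is passed backward. By copying each state once per step, we may assume that a state determines the step $\ell$ at which it is reached.

### 3.1 Records and Plans

The *record* of a type at history $h$ is $\mathsf{on}$ if, at every earlier step of $h$, the type was prescribed the action that its player took. Otherwise the record is $(\ell,x)$, where $\ell$ is the first step of disagreement and $x$ is the action prescribed there. For Nash and NFCCE, we replace all pairs $(\ell,x)$ by the single symbol $\mathsf{off}$.

Let $\omega$ denote the vector of all $k$ records. It takes at most $2^k$ values for Nash and NFCCE, and at most $(bd+1)^k$ values otherwise. At a given state, the next record vector is a function $U(\omega,\alpha,a)$ of the current one, the prescription, and the joint action.

A *plan* at state $s$ is a finite nonnegative measure on pairs consisting of a record vector and a pure profile of the game starting at $s$. Its *input* $f$ is its marginal on record vectors. A correlated profile is a plan at the initial state whose input $f_0$ puts mass one on the all-$\mathsf{on}$ vector. It induces a plan, with some input $f_h$, at every history $h$.

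### 3.2 Value Vectors

A deviator has a *status*, which expresses what the deviator has learned from the mediator. Each status *matches* certain records.

| Status | Meaning | Matching records |
|---|---|---|
| $\bot$ | Has not left | $\mathsf{on}$ |
| $\langle\ell\rangle$ | Saw and obeyed the recommendations before step $\ell$, and saw no others | $\mathsf{on}$, and $(\ell',x)$ with $\ell'\ge\ell$ |
| $\langle\ell,x\rangle$ | Was recommended $x$ at step $\ell$ and played something else | $(\ell,x)$ |

For Nash and NFCCE, we use only the status $\langle0\rangle$, which matches every record.

The *value vector* $W$ of a plan has a *payoff coordinate* $W[\varphi]$ for each $\varphi\in\{g,u_1,\dots,u_n\}$. It has a *deviation coordinate* $W[t,\tau]$ for each type $t$ and status $\tau$. At a terminal state $s$, with $t\in\Theta_i$, define

$$
\begin{aligned}
W[\varphi]&=\sum_\theta\rho(\theta)\,\varphi(s,\theta)\;f\{\omega:\omega(\theta_j)=\mathsf{on}\text{ for all }j\},\\
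W[t,\tau]&=\sum_{\theta:\,\theta_i=t}\rho(\theta)\,u_i(s,\theta)\;f\{\omega:\omega(\theta_j)=\mathsf{on}\text{ for }j\ne i,\ \tau\text{ matches }\omega(t)\}.
\end{aligned}\tag{1}
$$

At a nonterminal state $s$ at step $\ell$, a *child* is a pair $e=(a,s_e)$ with $P_e:=P(s_e\mid s,a)>0$. Let $W_e$ be the value vector of the plan induced at $e$, and put

$$Q(t,x,\tau)=\sum_{e:\,a_i=x}P_e\,W_e[t,\tau].$$

Define $W=\Psi_s((W_e)_e)$ by

$$
\begin{aligned}
W[\varphi]&=\textstyle\sum_eP_e\,W_e[\varphi],\\
W[t,\tau]&=\max_xQ(t,x,\tau)&&(\tau\ne\bot),\\
W[t,\bot]&=\max\Big\{\textstyle\sum_xQ(t,x,\bot),\ \max_xQ(t,x,\langle\ell\rangle)\Big\}&&(\text{EFCCE}),\\
W[t,\bot]&=\textstyle\sum_x\max\Big\{Q(t,x,\bot),\ Q(t,x,\langle\ell+1\rangle),\ \max_{x'\ne x}Q(t,x',\langle\ell,x\rangle)\Big\}&&(\text{EFCE}).
\end{aligned}\tag{2}
$$

The map $\Psi_s$ is monotone and positively homogeneous. It never mixes payoff coordinates with deviation coordinates. Finally, put $\mathrm{Dev}_i(W)=\sum_{t\in\Theta_i}W[t,\tau_0]$, where $\tau_0=\langle0\rangle$ for Nash and NFCCE, and $\tau_0=\bot$ otherwise.

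**Lemma 3.1.**

(a) *If $W$ is the value vector of a correlated profile, then $W[g]$ is its value, $W[u_i]$ is player $i$'s utility, and $\mathrm{Dev}_i(W)$ is the utility of player $i$'s best deviation. The value vector $W_h$ induced at any history has entries in $[0,1]$.*

(b) *The value vector is a monotone, positively homogeneous function of the plan. Payoff coordinates are additive, and deviation coordinates are subadditive.*

*Proof.* Under obedience, a terminal history is played exactly when chance follows it and all realized types have record $\mathsf{on}$ there. This gives the payoff coordinates.

Now fix a pure deviation of player $i$. A terminal history is played exactly when chance follows it, the other players' types have record $\mathsf{on}$, and player $i$ takes the required actions. Split the last event according to the deviator's final status. A given status occurs when the deviation makes the corresponding choices and the status matches the record. The deviator's utility is therefore a sum of the quantities (1), weighted by transition probabilities.

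Choices at distinct triples of history, type, and status can be made independently, so backward induction maximizes this sum. A player who has left chooses an action. An EFCCE player who has not left chooses between obeying and leaving. An EFCE player makes that choice separately for each recommendation $x$, and after leaving may play $x$ or another action. These are the cases of (2).

Each entry of $W_h$ is at most an expected payoff, conditional on the transitions in $h$, and so is at most one. Part (b) follows by induction from (1) and (2). ∎

A *rule* at a state is a conditional distribution $\kappa(\alpha\mid\omega)$. Given input $f$, it sends to child $e=(a,s_e)$ the input

$$\Phi_e(f,\kappa)(\omega')=\sum_{\omega,\alpha:\ U(\omega,\alpha,a)=\omega'}f(\omega)\,\kappa(\alpha\mid\omega).$$

Choosing a rule at every history generates a correlated profile, by sampling prescriptions from the top down. Call a rule *$D$-discrete* if its probabilities are multiples of $1/D$. For Nash, we instead require that it ignore $\omega$ and be a product over types of distributions whose probabilities are multiples of $1/D$.

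**Lemma 3.2.** *Let $D\ge kdb^k/\eta$ be an integer. For every equilibrium, some profile generated by $D$-discrete rules has the same value, utilities, and best deviation utilities, each up to $\eta$.*

*Proof.* Let $\kappa_h$ be the conditional law of $\alpha_h$ given the record vector at $h$. By induction, these rules reproduce every $f_h$, and hence every value vector. For a Nash equilibrium, they are products that ignore $\omega$.

Round each rule, or each factor in the Nash case, to multiples of $1/D$. Each conditional distribution moves by at most $kb^k/D\le\eta/d$ in total variation. Under obedience or any fixed deviation, play depends only on the at most $d$ prescriptions along the realized history. The two plays can therefore be coupled to agree with probability at least $1-\eta$. ∎

### 3.3 Comparison to the Correlation DAG

Record vectors are essentially the beliefs of the correlation DAG in [21], and our count of them follows the count made there. Value vectors play the role of promised utilities in repeated games and contracts [1, 10].

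On a tree, the number of record vectors is a *factor* in the size of a linear program. On a graph, it is the *dimension* of the state of a dynamic program. The difference between $2^k$ and $(bd+1)^k$ then becomes a difference between polynomial and exponential size.

## 4 Dynamic Programming on the State Graph

**Theorem 4.1.** *Fix $k$, and let $0<\varepsilon<1$.*

(i) *An $\varepsilon$-NFCCE of value at least $\mathrm{OPT}^{\mathrm{NFCCE}}(G)-\varepsilon$ can be computed in time $(|G|/\varepsilon)^{O(2^k)}$. It is represented by a randomized automaton that reads the public history and outputs prescriptions.*

(ii) *If $G$ is turn-based or $b$ is fixed, the same guarantee holds for Nash equilibrium, in time polynomial in $|G|$ and $1/\varepsilon$.*

(iii) *The gap problems for EFCCE and EFCE are in PSPACE.*

The algorithm tabulates discretized interfaces between subproblems, as is done for graphical games in [12]. Rounding must be multiplicative here, because additive errors would accumulate over exponentially many histories.

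*Proof.* For (ii), first split every chance transition into binary transitions. In a turn-based game, also split every choice into binary choices. This preserves the normal form up to duplicate strategies, and leaves each state with a bounded number of children.

**The grid.** Set

$$\eta=\varepsilon/6,\qquad D=\lceil kdb^k/\eta\rceil,\qquad\beta=\lceil\log_2((4d+2)/\eta)\rceil,\qquad\lambda=1+2^{-\beta}.$$

Then $\lambda^{2d+1}\le1+\eta$. Let $E=kd\lceil\log_2D\rceil+(d+2)|G|$.

Consider a profile generated by $D$-discrete rules. A nonzero entry of $f_h$ or $W_h$ is at least a product of at most $d$ rule probabilities, $d$ transition probabilities, one prior probability, and one payoff, all nonzero. It is therefore at least $2^{-E}$.

The *grid* consists of $0$ and the numbers in $[2^{-E},1]$ with at most $\beta+1$ significant bits. It has $O(Ed/\varepsilon)$ elements. Rounding any of these entries down to the grid loses at most a factor $\lambda$.

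**The algorithm.** A *claim* is a pair $(f,W)$ of nonnegative vectors. Write $W^*\succeq_\Lambda W$ if

$$W^*[\varphi]\ge W[\varphi]/\Lambda\quad\text{and}\quad W^*[t,\tau]\le\Lambda\,W[t,\tau]\qquad\text{for all coordinates.}$$

A claim at $s$ is *$\Lambda$-true* if some plan at $s$ with input $f$ has a value vector $W^*\succeq_\Lambda W$. For Nash, we also require that the plan's actions be independent of each other and of $\omega$.

> **Algorithm 1.** Process the states in reverse topological order, computing a set $\mathcal C(s)$ of claims with entries in the grid.
>
> 1. At a terminal state, accept $(f,W)$ if the vector $W^*$ computed from $f$ by (1) satisfies $W^*\succeq_\lambda W$.
> 2. At a nonterminal state $s$, accept $(f,W)$ if there are a rule $\kappa$ and claims $(f_e,W_e)\in\mathcal C^+(s_e)$ such that
> $$f_e/\lambda\le\Phi_e(f,\kappa)\le\lambda f_e\ \text{ for every child }e,\qquad\Psi_s((W_e)_e)\succeq_\lambda W.\tag{3}$$
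> 3. At the initial state, maximize $W[g]$ over accepted claims $(f_0,W)$ with $\mathrm{Dev}_i(W)\le W[u_i]+3\eta$ for all $i$.

For NFCCE, $\mathcal C^+$ is the convex cone generated by $\mathcal C$, and $\kappa$ is arbitrary. For the other concepts, $\mathcal C^+=\mathcal C$ and $\kappa$ is $D$-discrete.

**Completeness.** Apply Lemma 3.2 to an optimal equilibrium. Round each resulting pair $(f_h,W_h)$ down to a grid claim $(\tilde f_h,\tilde W_h)$. We show by backward induction that all these claims are accepted.

At a terminal history, both $\tilde W_h$ and the vector computed from $\tilde f_h$ lie between $W_h/\lambda$ and $W_h$. At a nonterminal history, use the rule $\kappa_h$ and the rounded claims of the children. Both $\Phi_e(\tilde f_h,\kappa_h)$ and $\tilde f_{he}$ lie between $f_{he}/\lambda$ and $f_{he}$. Both $\Psi_s((\tilde W_{he})_e)$ and $\tilde W_h$ lie between $W_h/\lambda$ and $W_h$. Hence (3) holds.

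The discretized profile has deviation gains at most $2\eta$, and rounding lowers each payoff coordinate by at most $\eta$. Its rounded claim therefore qualifies in step 3, with $\tilde W[g]\ge\mathrm{OPT}^c(G)-2\eta$.

**Soundness.** We show that accepted claims at a state of height $r$ are $\lambda^{2r+1}$-true. This is immediate for $r=0$.

Suppose that the claims in each $\mathcal C(s_e)$ are $\Lambda$-true. By Lemma 3.1(b), so are those in $\mathcal C^+(s_e)$. Take a witness of (3) and a plan certifying each $(f_e,W_e)$. Rescale this plan separately on each record vector so that its input becomes $\Phi_e(f,\kappa)$. The scaling factors lie in $[1/\lambda,\lambda]$, so its value vector changes by at most a factor $\lambda$.

Now draw $(\omega,\alpha)$ according to $f(\omega)\kappa(\alpha\mid\omega)$. For each child independently, draw a continuation from its plan, conditioned on the updated record vector. The resulting plan has input $f$ and induces the rescaled plans at the children. By monotonicity and homogeneity of $\Psi_s$, the claim $(f,W)$ is $\lambda^2\Lambda$-true. In the Nash case this construction preserves independence.

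The claim selected in step 3 is thus $(1+\eta)$-true. In the certifying profile, player $i$ receives at least $W[u_i]-\eta$. No deviation gives more than $(1+\eta)(W[u_i]+3\eta)\le W[u_i]+5\eta$. The value is at least $W[g]-\eta\ge\mathrm{OPT}^c(G)-3\eta$.

**Resources.** For NFCCE and Nash, claims have dimension at most $2^k+2k+1$, so there are $(|G|/\varepsilon)^{O(2^k)}$ grid claims. For NFCCE, condition (3) is a linear program in $\kappa$ and the cone coefficients, since every maximum is bounded from above. For Nash, we enumerate the polynomially many rules and tuples of child claims.

The output automaton stores a state, an accepted claim, and a record vector. It samples a prescription from the claim's rule. On observing child $e$, it updates the record vector to $\omega'$. It then moves to one of the generators of $(f_e,W_e)$, with probability proportional to that generator's contribution to $f_e(\omega')$. This generates the plan constructed above. The automaton never sees the realized types, so it is a valid correlation device.

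For (iii), claims and discrete rules have polynomially many bits. Membership in $\mathcal C(s)$ can be tested in polynomial space by enumerating witnesses of (3) and recursing to depth $d$. We answer yes if some claim that qualifies in step 3 has $W[g]\ge v-2\eta$. ∎

Some restriction in (ii) is needed, since bimatrix games have no FPTAS for Nash equilibrium unless PPAD is solvable in polynomial time [5].

## 5 Hardness of Extensive-Form Correlation

In both theorems of this section there are two players, the objective is social welfare, and the threshold is $v=1$.

**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ for which the EFCE gap problem is PSPACE-complete, even when the players have $3$ and $50$ types, drawn uniformly and independently.*

**Theorem 5.2.** *The gap problems for EFCE and EFCCE are PSPACE-complete with $\varepsilon=1/\mathrm{poly}(|G|)$. This holds in turn-based games with binary actions and deterministic transitions, in which Player 1 has two equally likely types and Player 2 has one.*

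Membership follows from Theorem 4.1(iii). For hardness, we pass through games with a large hidden state, and then show how to make the mediator store that state.

### 5.1 Indexed Games

An *indexed game* $H$ is a two-player turn-based game without private types. In place of utilities, each terminal state $z$ carries numbers $p(z,j),q(z,j)\in[-1,1]$ for every *index* $j\in[m]$, where $m\ge2$. Let $p_j(x,y)$ and $q_j(x,y)$ be their expectations under mixed strategies $x$ of Player 1 (he) and $y$ of Player 2 (she).

**Definition 5.3.** Let $S\subseteq[m]$ be nonempty, and let $0<\gamma\le1$.

- The pair $(H,S)$ is *safe* if there are mixed strategies $(y_j)_{j\in S}$ such that, for every $x$,
$$\sum_{j\in S}p_j(x,y_j)\le0\qquad\text{and}\qquad q_j(x,y_j)=0\ \text{ for all }j\in S.$$
- It is *$\gamma$-exploitable* if there are mixed strategies $x$ and $(x_j)_{j\in S}$, with $x_j\le x/\gamma$ on every pure strategy, such that
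$$p_j(x,y)+q_j(x_j,y)\ge\gamma\qquad\text{for all }j\in S\text{ and all }y.$$

When $q\equiv0$, the strategies $x_j$ play no role, and we may take $x_j=x$.

Both of our constructions consist of a *trunk* followed by a *subgame* containing $H$. They share the following payoff convention. Each outcome, meaning a terminal state and a type profile, has a *score* $w\in[-Z,Z]$ and is either *good* or *bad*. Set

$$u_1=\frac{w+Z}{4Z},\qquad u_2=(1-u_1)\cdot\mathbf 1[\text{good}],\qquad g=u_1+u_2.$$

Good outcomes have welfare $1$, and bad outcomes have welfare at most $1/2$. Call a pure profile *clean* if it leads to a good outcome for every type profile. In our games the prior is uniform, and whether the outcome is good does not depend on chance transitions. Thus, in an $\varepsilon$-equilibrium of value at least $1-\varepsilon$,

$$\Pr[\text{not clean}]\le2\varepsilon\,|\Theta_1|\,|\Theta_2|,\qquad\text{and Player 1 can gain at most }4Z\varepsilon\text{ in expected score.}\tag{4}$$

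### 5.2 Hardness at Constant Accuracy

The mediator will have to commit to an index $j$, which Player 2 later reveals. A key drawn from a constant-size set cannot by itself authenticate a long message. We therefore use a chain of short keys, each of which authenticates the next. Alternate links are recommended to two different types of Player 1. Neither type can forge a link, but one of them can always expose Player 2's first lie.

**Lemma 5.4.** *Given $(H,S)$ with $q\equiv0$, one can construct in polynomial time a game $G$ with $3$ and $50$ independent uniform types such that:*

(a) *if $(H,S)$ is safe, then $\mathrm{OPT}^{\mathrm{EFCE}}(G)=1$;*

(b) *if $(H,S)$ is $\gamma$-exploitable, then $\mathrm{OPT}^{\mathrm{EFCE}}_\varepsilon(G)<1-\varepsilon$ for $\varepsilon=10^{-6}\gamma$.*

*The trunk depends only on $(m,S)$, and the subgame depends only on $H$.*

*Proof.* Let $L\ge2$ be minimal with $7^L\ge m$. Identify $[m]$ with a subset of $\mathbb F_7^L$, and put $p(z,j)=0$ for $j$ outside this subset. A *block* is a polynomial over $\mathbb F_7$ of the form

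$$\mathrm{pad}+\mathrm{key}\cdot X+\mathrm{tag}\cdot X^2+\mathrm{digit}\cdot X^3.$$

An *anchor* is a pair $(\mathrm{key},\mathrm{tag})\in\mathbb F_7^2$. A block or anchor $B$ *vouches for* a block $B'$ if $B'(\mathrm{key}(B))=\mathrm{tag}(B)$.

A *chain* is any sequence $C=(C_1,\dots,C_L)$ of blocks. Its *index* is its sequence of digits. It is *valid* if its index lies in $S$ and $C_i$ vouches for $C_{i+1}$ for all $i<L$. There are $7^{4L}=O(m^4)$ chains.

**Types.** Player 1 is *odd*, *even*, or *blind*. The odd type *owns* the odd positions of a chain, the even type owns the even positions, and the blind type owns none. Player 2's type is either *auditor* or one of the $49$ anchors.

**Trunk.** Player 1 plays a chain or *challenge*. Simultaneously, Player 2 plays a chain, *yes*, or *no*. The pair (challenge, yes) leads to the subgame. Every other pair ends the game with score $0$. The outcome is good exactly when Player 1 played a chain and both of the following conditions hold.

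- If Player 2 is the auditor, she played a valid chain that agrees with Player 1's chain on the positions he owns.
- If Player 2 is an anchor and Player 1 is odd, she said yes if and only if her anchor vouches for the first block of his chain.

**Subgame.** The game $H$ is played, ending at some $z$. Then Player 1 names a chain $\hat C$, and Player 2 simultaneously names a chain $C'$. All outcomes in the subgame are bad. The score is $0$ if Player 2 is the auditor. Otherwise, let $C'_0$ be her anchor.

- The blind type scores $p(z,j')/2$, where $j'$ is the index of $C'$.
- An odd or even type scores $0$ if $\hat C$ and $C'$ agree on his positions. Otherwise, let $i$ be the first of his positions at which they differ. He scores $4$ if $C'_{i-1}$ vouches for $\hat C_i$, and $-3$ if it does not.

We take $Z=4$.

**Proof of (a).** Sample a valid chain $C$ as follows. Choose its index $j$ uniformly from $S$, and choose all pads and keys uniformly and independently. Set the last tag to $0$, and fill in the other tags from right to left to make the chain valid.

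Recommend to each type of Player 1 the chain $C$ with all blocks he does not own replaced by zero. Recommend $C$ to the auditor. Recommend yes to the anchors that vouch for $C_1$, and no to the others. In the subgame, Player 2 is told to play $y_j$ and name $C$. All other recommendations are fixed arbitrarily.

Every obedient outcome is good. Player 1 never challenges, so the score is $0$ whatever Player 2 does, and she cannot gain. Player 1 can change the score only by challenging, after which he receives no recommendations.

For every $C$, exactly seven anchors say yes, one for each key. So entering the subgame reveals nothing about $C$. Conditional on entry and on $C$, the anchor $C_0$ has a uniform key and vouches for $C_1$.

The blind type enters with no information about $j$. His expected score is $\frac1{2|S|}\sum_{j\in S}p_j(x,y_j)\le0$ for some $x$.

For the other two types, we claim that for each $l\in[L]$, the key of $C_l$ is uniform given $j$ and all other blocks of $C$. Condition on $j$ and on all pads and keys outside $C_l$. This fixes $C_{l+1},\dots,C_L$. The earlier blocks, if any, are then determined by

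$$\mathrm{tag}(C_{l-1})=C_l(\mathrm{key}(C_{l-1})).$$

For each value of $\mathrm{key}(C_l)$, the pad of $C_l$ makes this tag uniform. This proves the claim.

Now suppose that an odd or even type is additionally told $j$. The play of $H$ then tells him nothing further about the chain or the anchor. For every position $i$ that he owns, the key of $C_{i-1}$ is therefore uniform given his information. This includes $i=1$.

If $\hat C_i\ne C_i$, then $C_{i-1}$ vouches for $\hat C_i$ only when its key is a root of $\hat C_i-C_i$. This nonzero polynomial has at most three roots. His expected score is thus at most $\frac37\cdot4-\frac47\cdot3=0$. The profile is an exact EFCE of value $1$.

**Proof of (b).** Suppose that an $\varepsilon$-EFCE has value at least $1-\varepsilon$. Consider the following deviation. Every type of Player 1 reads his first recommendation, challenges, and plays $x$ in $H$. He then names the chain he was recommended, or an arbitrary chain if there was none.

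Fix a clean profile, in which obedience scores $0$. The auditor plays a valid chain $C$, with some index $j\in S$. The odd and even types are recommended chains that agree with $C$ on their positions. Exactly the seven anchors that vouch for $C_1$ say yes.

Fix one of these anchors, a realization of $x$, and the chance moves. All three types generate the same public history until the last move, so they face the same $z$ and $C'$. We claim that

$$\text{the sum of the three scores is at least }p(z,j)/2.\tag{5}$$

If $C'=C$, then (5) holds with equality. Otherwise, let $i$ be the first position at which $C'$ and $C$ differ. Then $C'_{i-1}$ is either $C_{i-1}$ or the anchor, so it vouches for $C_i$. The owner of position $i$ therefore scores $4$. The other non-blind type scores at least $-3$, and the blind type scores at least $p(z,j)/2-1$. This proves (5).

By exploitability, the right side of (5) has expectation at least $\gamma/2$. Each type profile has probability $1/150$, so the deviation gains at least $7\gamma/300$ on every clean profile. It loses at most $8$ on any other profile. By (4),

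$$16\varepsilon\ \ge\ (1-300\varepsilon)\frac{7\gamma}{300}-8\cdot300\varepsilon\ \ge\ \frac{7\gamma}{300}-2407\varepsilon.$$

This is false for $\varepsilon=10^{-6}\gamma$. ∎

To obtain hard indexed games, we use the characterization of PSPACE by probabilistically checkable debates against a random player.

**Theorem 5.5** (Condon, Feigenbaum, Lund, and Shor [7]). *For every language in PSPACE, there are a constant $r$ and a polynomial-time map from inputs to debates of the following form. A sequence of bits is set in order. Each bit is either chosen by a prover, who sees all earlier bits, or drawn uniformly at random. There is an explicit list of tests, each a Boolean function of $r$ specified bits. A uniformly random test is applied to the final string. On inputs in the language, some prover passes with probability at least $2/3$. On other inputs, every prover passes with probability at most $1/3$.*

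The tests correspond to the random strings of the verifier in [7], which uses logarithmically many coins and reads constantly many bits.

*Proof of Theorem 5.1.* Apply Theorem 5.5 to a PSPACE-complete language. Identify the indices with $\mathbb Z_m$, and also with the pairs $(V,\sigma)$ of a test $V$ and a pattern $\sigma\in\{0,1\}^r$. Let $S$ be the set of all indices, and let $q\equiv0$.

In $H$, chance first draws a public uniform shift $\delta\in\mathbb Z_m$. The debate is then played with Player 1 as the prover. After each bit, Player 2 may stop the game. The state stores only $\delta$, the current stage, and the last bit, so $H$ has polynomial size.

For index $j$, let $(V,\sigma)=j+\delta$. A stop is *justified* if $V$ reads the last bit and that bit conflicts with $\sigma$. Put

$$p(z,j)=V(\sigma)\cdot\mathbf 1[z\text{ is not a justified stop}]-2^{-r-1}.$$

Let $\pi$ be the string that would result if Player 2 never stopped, and let $\pi|_V$ be the bits of it that $V$ reads. If $\sigma=\pi|_V$, no stop is justified. Hence

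$$p(z,j)\ \ge\ V(\sigma)\cdot\mathbf 1[\sigma=\pi|_V]-2^{-r-1}.\tag{6}$$

Equality holds under the strategy $y_j$ that stops exactly at the first justified opportunity. If $(V,\sigma)$ is uniform and independent of $\pi$, the right side of (6) has expectation $2^{-r}(\Pr[\pi\text{ passes}]-\frac12)$.

If the input is in the language, let Player 1 follow a successful prover and ignore $\delta$. For each fixed $j$, the shift makes $(V,\sigma)$ uniform and independent of $\pi$. So $(H,S)$ is $(2^{-r}/6)$-exploitable.

Otherwise, fix any strategy of Player 1. Conditional on $\delta$, it is a prover strategy. A uniform $j$ makes $(V,\sigma)$ uniform and independent of $(\delta,\pi)$. So the average of $p_j(x,y_j)$ is negative, and $(H,S)$ is safe.

Since PSPACE is closed under complement, Lemma 5.4 proves the theorem with $\varepsilon_0=10^{-6}\,2^{-r}/6$. ∎

### 5.3 Turn-Based Games with One Private Bit

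The next construction stores the index in the *time* at which one type is told to stop. Different times carry different utilities. A quadratic scoring rule then makes truthful announcement of this time the cheapest way to deter deviations.

**Lemma 5.6.** *Given a rational $\gamma$ and a pair $(H,S)$ with deterministic transitions, one can construct in polynomial time a deterministic turn-based game $G$, with two equally likely types for Player 1 and one type for Player 2, such that:*

(a) *if $(H,S)$ is safe, then $\mathrm{OPT}^{\mathrm{EFCE}}(G)=1$;*

(b) *if $(H,S)$ is $\gamma$-exploitable, then $\mathrm{OPT}^{\mathrm{EFCCE}}_\varepsilon(G)<1-\varepsilon$ for $\varepsilon=\gamma^2/(2000m^5)$.*

*The trunk depends only on $(m,S,\gamma)$, and the subgame depends only on $(H,\gamma)$.*

*Proof.* Call the types $\mathsf A$ and $\mathsf B$. Set

$$K=16/\gamma,\qquad R=4/\gamma,\qquad Z=2Km^3,\qquad N=|S|,\qquad v_0=\frac KN\sum_{j\in S}j^2.$$

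In the trunk, Player 1 first chooses whether to *exit*. If he does not, he is offered a chance to *stop* at each $j\in S$, in increasing order. After a stop, Player 2 accepts or rejects, and the game ends.

If he never stops, the subgame begins. The game $H$ is played, ending at $z$, and Player 2 then announces $r\in[m]$. The scores are as follows, and only the marked outcomes are good.

| Ending | Score $w_{\mathsf A}$ | Score $w_{\mathsf B}$ |
|---|---|---|
| Exit | $v_0$ (good) | $-Z$ |
| Stop at $j$, accepted | $Nv_0$ | $-2Kj$ (good) |
| Stop at $j$, rejected | $0$ | $-Z$ |
| $(z,r)$ | $Kr^2+p(z,r)-Rr\,q(z,r)$ | $-2Kr+R\,q(z,r)$ |

All scores lie in $[-Z,Z]$.

**Proof of (a).** Draw $J$ uniformly from $S$. Tell $\mathsf A$ to exit and $\mathsf B$ to continue until $J$ and stop there. Tell Player 2 to accept only at $J$, to play $y_J$ in $H$, and to announce $J$.

Every obedient outcome is good. Against an obedient Player 1, Player 2 moves only when told to accept, and accepting is optimal.

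Type $\mathsf A$ has no information about $J$ when he leaves. Stopping anywhere gives him $Nv_0/N=v_0$ in expectation. By safety, entering the subgame gives him

$$\frac1N\sum_{j\in S}\big(Kj^2+p_j(x,y_j)-Rj\,q_j(x,y_j)\big)\le v_0.$$

Type $\mathsf B$ cannot gain even if he is told $J$. Entering the subgame gives him $-2KJ+R\,q_J(x,y_J)=-2KJ$, and exiting or stopping elsewhere gives $-Z$. So the profile is an exact EFCE.

**Proof of (b).** Suppose that an $\varepsilon$-EFCCE has value at least $1-\varepsilon$. In a clean profile, $\mathsf A$ exits and $\mathsf B$ stops at some $J$, where he is accepted. Let $\pi_j=\Pr[\text{clean and }J=j]$. By (4), $\sum_j\pi_j\ge1-4\varepsilon$.

Consider a deviation made by a single type. Conditional on that type, its expected gain in score is at most $8Z\varepsilon$. Profiles that are not clean contribute at least $-8Z\varepsilon$. Therefore

$$\mathbb E[\mathbf 1_{\text{clean}}\cdot\text{gain of that type}]\le\Delta:=16Z\varepsilon.\tag{7}$$

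*Step 1: $J$ is nearly uniform.* Apply (7) to the deviation in which $\mathsf A$ stops at $j$. It gives $Nv_0\pi_j-v_0\le\Delta$. Since $v_0\ge K$, we have $\sum_j(\pi_j-1/N)^+\le\Delta/K$. Hence $\sum_j(1/N-\pi_j)^+\le\Delta/K+4\varepsilon$, and

$$\sum_{j\in S}\pi_j(Kj^2-v_0)\ \ge\ -m^2\Delta-4Km^2\varepsilon.\tag{8}$$

*Step 2: combining deviations.* Define measures $\nu_j=jx+x_j/R$ on Player 1's pure strategies in $H$. Since $x_j/R\le x/4$, these measures increase pointwise with $j$. For $i\in S$, let $\nu_{i^-}$ be the measure of the preceding element of $S$, or zero if there is none.

Let $\mathsf B$ leave on reaching stopping opportunity $i$, continue to the subgame, and play the normalization of $\nu_i-\nu_{i^-}$. This is an EFCCE deviation. On a clean profile, it takes effect exactly when $J\ge i$.

Multiply its inequality (7) by the mass of $\nu_i-\nu_{i^-}$, and sum over $i$. The measures telescope to $\nu_J$, and the masses sum to at most $m+1$. Add (7) for the deviation in which $\mathsf A$ enters the subgame and plays $x$. If $Y$ denotes Player 2's pure strategy in the subgame, the result is

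$$\mathbb E[\mathbf 1_{\text{clean}}\,F(J,Y)]\le(m+2)\Delta,\tag{9}$$

where, summing over Player 1's pure strategies $\xi$,

$$F(j,Y)=\sum_\xi\Big[x(\xi)\big(w_{\mathsf A}(\xi,Y)-v_0\big)+\nu_j(\xi)\big(w_{\mathsf B}(\xi,Y)+2Kj\big)\Big].$$

*Step 3: truthful announcements minimize $F$.* Suppose that $(\xi,Y)$ leads to $(z,r)$. Write $a=x(\xi)$ and $a'=x_j(\xi)\le a/\gamma$. Using $2K/R=8$, the term of $\xi$ expands to

$$a(Kj^2-v_0)+a\,p(z,r)+a'q(z,r)+aK(r-j)^2+(j-r)\big(aR\,q(z,r)+8a'\big).$$

Suppose that $r\ne j$. The last summand is at least $-12a|r-j|/\gamma$. Replacing $r$ by $j$ changes $a\,p(z,r)+a'q(z,r)$ by at most $4a/\gamma$. The summand $aK(r-j)^2=16a(r-j)^2/\gamma$ covers both amounts. So for every $r$, the term is at least

$$a(Kj^2-v_0)+a\,p(z,j)+a'q(z,j).$$

Summing over $\xi$ and using exploitability gives $F(j,Y)\ge Kj^2-v_0+\gamma$.

Together with (8) and (9), this yields

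$$\gamma(1-4\varepsilon)\le(m^2+m+2)\Delta+4Km^2\varepsilon.$$

Since $4\gamma\varepsilon+4Km^2\varepsilon\le\Delta$ and $m\ge2$, we obtain

$$\gamma\le3m^2\Delta=1536\,m^5\varepsilon/\gamma<\gamma,$$

a contradiction. ∎

*Proof of Theorem 5.2.* We reduce from quantified Boolean formulas in conjunctive normal form with nonempty clauses. The indices are the $m$ literals, two per variable. Let $S=[m]$ and $\sigma=1/(2m)$.

In $H$, the variables are set in order. Player 1 sets the existential ones and Player 2 sets the universal ones. Setting a variable makes one of its literals, $l$, false. Player 1 may then *quit*. If he does not, Player 2 may *cash* $l$, which ends the game.

After the last variable, Player 2 picks a clause and Player 1 picks a literal $l^*$ in it. After a quit, or after the choice of $l^*$, Player 2 picks a bit $\beta$ and the game ends. The state need not store earlier assignments, so $H$ has polynomial size.

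| Ending | $p(z,j)$ | $q(z,j)$ |
|---|---|---|
| $l$ is cashed | $\sigma$ | $-\mathbf 1[j=l]$ |
| Quit, then $\beta$ | $-\sigma$ | $\beta$ |
| $l^*$, then $\beta$ | $\sigma-\beta\cdot\mathbf 1[j=l^*]$ | $\beta$ |

*If the formula is false, then $(H,S)$ is safe.* Let every $y_j$ follow the same winning strategy for the universal player and pick the first falsified clause. Strategy $y_j$ cashes only the literal $j$, and does so with probability $1/2$ when offered it. It picks $\beta=1$ exactly when it has declined that offer.

Fix a pure $x$. Apart from $\beta$, the play in which nothing is cashed is the same for all $j$. If $j$ is offered on this play, then $q(z,j)$ is $-1$ or $1$ with equal probability. Otherwise it is $0$. Thus $q_j(x,y_j)=0$.

If this play ends in a quit, each $p_j(x,y_j)$ is $0$ or $-\sigma$. If it ends with $l^*$, then $l^*$ is false and was offered, so $\sum_jp_j(x,y_j)=m\sigma-1/2=0$.

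*If the formula is true, then $(H,S)$ is $1/(4m)$-exploitable.* Let $x_0$ follow a winning strategy for the existential player, never quit, and pick a true literal. Let $x_j$ do the same, except that it quits when $j$ becomes false. Set

$$x=\tfrac34x_0+\tfrac1{4m}\sum_{j=1}^mx_j,$$

so that $x_j\le4m\,x$.

Fix $j$ and a pure $y$. Let $O=1$ if the play of $(x_0,y)$ ends with $l^*=j$ and $\beta=1$, and let $O=0$ otherwise. Then $p_j(x_0,y)=\sigma-O$. Each $x_i$ produces either that same play or a quit, so $p_j(x_i,y)\ge-\sigma-O$. It follows that $p_j(x,y)\ge\sigma/2-O$.

Under $x_j$, the literal $j$ is never offered, so $q_j(x_j,y)\ge0$. If $O=1$, then $j$ is true on the play of $(x_0,y)$. In that case $x_j$ produces the same play, and $q_j(x_j,y)=1$. Hence

$$p_j(x,y)+q_j(x_j,y)\ge\sigma/2=1/(4m).$$

Apply Lemma 5.6 with $\gamma=1/(4m)$, which gives $\varepsilon=1/(32000m^7)$. Every $\varepsilon$-EFCE is an $\varepsilon$-EFCCE, so the reduction works for both gap problems.

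Finally, all choices with more than two options occur in the subgame. They can be split into binary choices, because the proof of Lemma 5.6 uses the subgame only through its normal form. ∎

### 5.4 Discussion: Relationship to Earlier Constructions

Several ingredients above come from earlier work.

- Papadimitriou and Tsitsiklis [18] used a hidden clause to test a public assignment.
- Von Stengel and Forges [19], in their job-market example, use a secretly chosen acceptable signal to keep one type from imitating another. The trunk of Lemma 5.6 does the same.
- Gensbittel, Pęski, and Renault [11] give the odd and even elements of a random chain to two opposing players, to show that the space of information structures is not totally bounded. Lemma 5.4 adapts that idea.
- The links of our chains are one-time authentication codes in the style of Wegman and Carter [20], and quadratic scoring goes back to Brier [3].

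In [11] and [18], the large hidden state is part of the game. Here the game has a constant number of types, and the hidden state exists only in the mediator's recommendations.

A recent preprint [4] shows that a best-response decision problem is PSPACE-complete with one private bit. Theorem 5.2 identifies a different source of hardness, since it holds at an accuracy at which optimal Nash equilibria of the same games can be computed in polynomial time.

## 6 Summaries of Subgames

A value function is useful because it can stand in for a subgame, whatever precedes that subgame. We now bound the size of any object with this property, regardless of how it is represented or computed.

Fix the type sets and the prior. A *trunk* is a game with one marked terminal state, called the *hole*, that is reached by exactly one history. Let $T[H]$ be the game obtained by attaching a game $H$ at the hole of $T$.

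**Definition 6.1.** An *$\varepsilon$-summary* for concept $c$ is a map from games to bit strings with the following property. If $H$ and $H'$ receive the same string, then for every trunk $T$,

$$\mathrm{OPT}^c_\varepsilon(T[H'])\ge\mathrm{OPT}^c(T[H])-\varepsilon.$$

Any representation of a subgame that suffices, together with the trunk, to solve the gap problem at accuracy $\varepsilon$ is an $\varepsilon$-summary.

**Theorem 6.2.**

(i) *For fixed $k$, NFCCE has an $\varepsilon$-summary with $\mathrm{poly}(1/\varepsilon)$ bits, independently of the size of the subgame.*

(ii) *For $k=53$, every $10^{-6}$-summary for EFCE uses at least $N/\mathrm{polylog}\,N$ bits on some subgame whose tree has at most $N$ nodes, for infinitely many $N$.*

(iii) *For $k=3$, every $\varepsilon$-summary for EFCE or EFCCE uses $2^{\Omega(\varepsilon^{-1/10})}$ bits on some subgame as $\varepsilon\to0$, even if all games are turn-based.*

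*Proof.* (i) Let $\eta=\varepsilon/((k+1)(2^k+1))$. The pairs $(f,W)$ of plans of mass one lie in a unit cube of dimension at most $2^k+2k+1$. Divide this cube into cells of side at most $\eta$. The summary of $H$ has one bit per cell, indicating whether the cell contains the pair of such a plan of $H$.

Suppose that $H$ and $H'$ have the same summary. Take an optimal NFCCE of $T[H]$, and let $(f,W)$ be the pair it induces at the hole. Some plan of $H'$ has its pair in the same cell. By adding and removing a total mass of at most $2^k\eta$, we can make that plan's input equal to $f$.

Each coordinate of its value vector is the integral of a $[0,1]$-valued function against the plan, or a maximum of such integrals. So each coordinate is now within $(2^k+1)\eta$ of $W$.

Keep the old profile in the trunk, and continue with the new plan, conditioned on the record vector at the hole. By (2), each coordinate at the initial state changes by at most $(2^k+1)\eta$. A deviation gain involves at most $k+1$ coordinates. We therefore obtain an $\varepsilon$-NFCCE of $T[H']$ that loses at most $\varepsilon$ in value.

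(ii) and (iii) Let $Q$ be an odd prime and $m=Q^2$, and identify $[m]$ with $\mathbb F_Q^2$. Let $\mathcal S$ be the family of graphs of polynomials of degree at most $(Q-1)/2$ over $\mathbb F_Q$. It has $M=Q^{(Q+1)/2}$ members. Each member has $Q$ points, and two distinct members share fewer than $Q/2$.

For nonempty $\mathcal F\subseteq\mathcal S$, define an indexed game $H_{\mathcal F}$ with a single move, in which Player 1 picks $z\in\mathcal F$. Put $q\equiv0$. Put $p(z,j)=1$ if $j\in z$, and $p(z,j)=-1$ otherwise.

If $S\in\mathcal F$, then $(H_{\mathcal F},S)$ is $1$-exploitable, by picking $z=S$. If $S\in\mathcal S\setminus\mathcal F$, then it is safe, because every $z\in\mathcal F$ has

$$\sum_{j\in S}p(z,j)=2|z\cap S|-Q<0.$$

Apply Lemma 5.4 for (ii), or Lemma 5.6 for (iii), with $\gamma=1$. This gives trunks $T_S$ that do not depend on $\mathcal F$, and subgames $\hat H_{\mathcal F}$ that do not depend on $S$.

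Let $\mathcal F\ne\mathcal F'$, and suppose without loss of generality that $S\in\mathcal F'\setminus\mathcal F$. Then $T_S[\hat H_{\mathcal F}]$ has an exact equilibrium of value $1$, whereas $T_S[\hat H_{\mathcal F'}]$ has no $\varepsilon$-equilibrium of value at least $1-\varepsilon$. So the $2^M-1$ subgames must receive distinct strings, and one of these strings has at least $M-1$ bits.

In (ii), $\varepsilon=10^{-6}$, and each subgame's tree has at most $M\cdot\mathrm{poly}(Q)=M\cdot\mathrm{polylog}\,M$ nodes. In (iii), the argument applies whenever $\varepsilon\le1/(2000Q^{10})$. By Bertrand's postulate we can take $Q=\Omega(\varepsilon^{-1/10})$, and $M\ge2^Q$. ∎

## 7 Conclusions and Future Research

Bounded private information makes all three correlated concepts tractable on a game tree. We have shown that on a state graph, it suffices for approximately optimal NFCCE and, in turn-based games, for approximately optimal Nash equilibrium. It does not suffice for EFCCE or EFCE unless $\mathrm P=\mathrm{PSPACE}$. For EFCE the obstacle persists at constant accuracy, where no value function of bounded size exists. We close with three open questions.

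1. Theorem 5.1 uses simultaneous moves, large action sets, and a deviator who reads a recommendation. For fixed $k$ and fixed $\varepsilon$, is optimal EFCCE computable in polynomial time? Is optimal EFCE, in turn-based games?
2. What is the smallest number of types for which EFCE is hard at constant accuracy? We have not tried to minimize the number $53$.
3. The exponent in Theorem 4.1(i) is exponential in $k$, so the algorithm is not practical as it stands. Can the exponent be made polynomial, or can the sets $\mathcal C(s)$ be generated on demand, in the manner of the column generation of [21]?

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[2] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621.

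[3] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[4] Certified best-response search in multiplayer imperfect-information stochastic games. arXiv:2612.49536.

[5] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

[6] V. Cheval, F. Horn, S. Paul, and M. Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

[7] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.

[8] G. Farina, T. Bianchi, and T. Sandholm. Coarse correlation in extensive-form games. *AAAI*, 2020.

[9] G. Farina and T. Sandholm. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. *NeurIPS*, 2020.

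[10] A. Fernandes and C. Phelan. A recursive formulation for repeated agency with history dependence. *Journal of Economic Theory*, 2000.

[11] F. Gensbittel, M. Pęski, and J. Renault. Value-based distance between the information structures. arXiv:1908.01008.

[12] M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. *UAI*, 2001.

[13] V. Kovařík, D. Seitz, V. Lisý, J. Rudolf, S. Sun, and K. Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412.

[14] C. K. Ling and F. Fang. Safe subgame resolving for extensive form correlated equilibrium. arXiv:2212.14317.

[15] L. MacDermed, K. Narayan, C. Isbell, and L. Weiss. Quick polytope approximation of all correlated equilibria in stochastic games. *AAAI*, 2011.

[16] M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 2017.

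[17] H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 1978.

[18] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.

[19] B. von Stengel and F. Forges. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 2008.

[20] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 1981.

[21] B. H. Zhang, G. Farina, A. Celli, and T. Sandholm. Optimal correlated equilibria in general-sum extensive-form games: Fixed-parameter algorithms, hardness, and two-sided column-generation. arXiv:2203.07181.

[22] H. Zhang, Y. Cheng, and V. Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. arXiv:2412.16934.
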